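# Sparse Oblivious Subspace Embeddings by Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Cohen's theorem on sparse oblivious subspace embeddings. The theorem concerns matrices with independent columns, each holding $s$ random signs in uniformly chosen positions. It says that for every $B>2$ and $0<\epsilon,\delta<1/2$, taking $m=O(Bd\log(d/\delta)/\epsilon^2)$ rows and $s=O(\log_B(d/\delta)/\epsilon)$, rounded up, embeds any fixed $d$-dimensional subspace with error $\epsilon$ and failure probability $\delta$.

The proof consists of one coupling and a three-term estimate of a quadratic form on low-degree polynomials. Its tools are the inequalities of Jensen, Markov and Cauchy–Schwarz, and the recurrence for Hermite polynomials. One more short lemma lowers the row count to $O(B(d+\log(1/\delta))/\epsilon^2)$, for the same matrices and the same sparsity.

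## 1 Introduction

A random $m\times n$ matrix $\Pi$ is an *oblivious subspace embedding* (OSE) with parameters $(d,\epsilon,\delta)$ when every fixed $d$-dimensional subspace $S\subseteq\mathbb R^n$ satisfies

$$P\big[\,(1-\epsilon)|v|^2\le|\Pi v|^2\le(1+\epsilon)|v|^2\ \text{ for all } v\in S\,\big]\ge 1-\delta .$$

These maps have been a basic tool for regression and low-rank approximation since [Sar06]. Their cost depends on the row count $m$ and on the number $s$ of nonzero entries per column.

Sparse OSEs were introduced in [CW13, MM13, NN13]. With $s=1$ the row count must be quadratic in $d$, and [NN13] showed that a larger $s$ buys a smaller $m$. Cohen [Coh16, Theorem 4.2] sharpened this tradeoff to

$$m=O\!\left(\frac{Bd\log(d/\delta)}{\epsilon^2}\right),\qquad s=O\!\left(\frac{\log_B(d/\delta)}{\epsilon}\right)\qquad\text{for every } B>2. \tag{1}$$

His proof decouples the error, splits the rows into halves to control their dependence, and runs a matrix Chernoff argument through the Golden–Thompson inequality. The exponential moment of a single row is then bounded by a chain of four lemmas, which includes a second decoupling. Citing the lower bounds of [NN14], he suggested that $d\log(d/\delta)$ in (1) should really be $d+\log(1/\delta)$.

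Later work has concentrated on constant $B$, where that suggestion is the conjecture of [NN13]. The optimal row count was obtained with extra logarithms in $s$ in [CDD25], and [Tro26] proved the lower distortion bound for a complex variant. Heidary [Hei26] then proved the conjecture for the block, or "SparseStack", distribution. He passes to independent entries and treats the error as a multiplication operator. Each product of two entries is expanded into sixteen terms, which are sorted into three bands and estimated by type. His theorem has $s$ of order $\log(d/\delta)/\epsilon$, and it covers neither the tradeoff in $B$ nor uniformly sampled supports.

In this paper we prove (1) in full, for uniformly sampled supports. The outline is that of [Hei26], which is the closest earlier work, but both of its steps are carried out differently. Our coupling keeps the signs of the $s$ largest entries of a sparse Gaussian vector, which removes the dependence and produces the factor $\log B$ at the same time. Our operator estimate has three terms, each bounded by Cauchy–Schwarz. No decoupling, matrix exponential, matrix concentration theorem or graph counting is needed.

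Section 4 contains the whole proof of (1). Appendix A, which that proof does not use, improves one of its inequalities and obtains $m=O(B(d+\log(1/\delta))/\epsilon^2)$ with the same $s$. We are not aware of an earlier proof of this stronger tradeoff for general $B$ and $d$. Both results also hold for the block distribution. We assume full independence throughout and do not optimize constants.

## 2 Background

Let $1\le s\le m$ be integers. A *sparse embedding matrix* is $\Pi=(\xi_{ri}/\sqrt s)$, with $1\le r\le m$ and $1\le i\le n$, where the columns of $\xi$ are independent. Each column has independent random signs on a uniformly random set of $s$ rows, and zeros elsewhere.

Fix an $n\times d$ matrix $U$ whose columns are an orthonormal basis of the subspace, and let $u_1,\dots,u_n\in\mathbb R^d$ be its rows. Writing $|\cdot|$ for Euclidean length, we have

$$|u_i|\le1,\qquad \sum_i|u_i|^2=d,\qquad \sum_i(u_i^Tv)^2=|v|^2\quad(v\in\mathbb R^d). \tag{2}$$

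The embedding succeeds exactly when the error matrix $Z=(\Pi U)^T(\Pi U)-I$ has spectral norm $\|Z\|_{\rm op}\le\epsilon$. The columns of $\Pi$ are unit vectors, so the diagonal terms cancel, as in [KN12, Coh16]:

$$Z=\frac1s\sum_r\sum_{i\ne j}\xi_{ri}\xi_{rj}\,u_iu_j^T. \tag{3}$$

Sums over $i\neq j$ are over ordered pairs. For random scalars or vectors we write $\langle f,f'\rangle=\mathrm E[f^Tf']$ and $\|f\|^2=\mathrm E|f|^2$. Logarithms without a base are natural.

## 3 Our Approach

We compare $Z$ with a matrix built from independent entries. Fix $0<p\le1$. At each *position* $a=(r,i)$, take a Bernoulli variable $b_a$ of mean $p$ and a standard Gaussian $g_a$, all independent. Define

$$x_a=b_ag_a,\qquad Y=\sum_r\sum_{i\ne j}x_{ri}x_{rj}\,u_iu_j^T .$$

Thus $\mathrm Ex_a=0$ and $\mathrm Ex_a^2=p$.

The Gaussian weights are there for the tradeoff. If $p$ exceeds $s/m$ by a factor of about $\sqrt B$, then the $s$ largest entries in a column of $x$ have size about $\sqrt{\log B}$. Their signs form a column of $\xi$. Since $Y$ is quadratic in $x$, the comparison gains a factor of about $\log B$.

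To bound the $k$th moment of $Y$, we note that applying $Y^{k/2}$ to a constant vector only produces polynomials of degree at most $k$. It therefore suffices to bound $\langle f,Yf\rangle$ for such polynomials $f$. This is manageable because their total dependence on the individual entries is $O(k)$, however large $m$ and $n$ are.

Several ingredients are borrowed. Comparison by conditional expectation goes back to [Hoe63], and is a standard way of replacing signs by Gaussians [LT91, Chapter 4]. It was applied to (3), with three-valued entries, in [Hei26]. Bounding moments through a multiplication operator on low-degree functions is the method of [Hei26] and, for Gaussian series in the Hermite basis, of [BKNPW26]. The counting in lemma 4.2 is the usual one for the Efron–Stein decomposition [ES81]. What we add is the choice of coupling in lemma 4.1 and the splitting in lemma 4.3.

## 4 Proof of main results

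We start with the coupling. Let $\tau$ be the expected average of the $s$ largest values of $|x_{ri}|$ in one column. Clearly $\tau\ge\mathrm E|x_a|>0$.

**Lemma 4.1.** *For every $k\ge1$,*

$$\mathrm E\|Z\|_{\rm op}^k\le(\tau^2s)^{-k}\,\mathrm E\|Y\|_{\rm op}^k .$$

*Moreover, if $t>0$ satisfies $P[|x_a|>t]=s/m$, then $\tau\ge t/2$.*

*Proof.* In each column, select the $s$ positions with the largest $|x_a|$, breaking ties by $|g_a|$. Put $\xi_a=\operatorname{sign}(g_a)$ at the selected positions and $\xi_a=0$ elsewhere. By symmetry the selected set is uniform. The signs of the $g_a$ are independent of all the $b_a$ and $|g_a|$, and hence of the selection. So $\xi$ has the distribution of section 2.

Now condition on $\xi$. An unselected entry $x_a$ still has an independent random sign, so its mean is zero. A selected entry has sign $\xi_a$. By symmetry among the rows, its mean magnitude depends neither on the selected set nor on which member of it we take, so it equals $\tau$. Hence $\mathrm E[x_a\mid\xi]=\tau\xi_a$. Distinct columns remain independent given $\xi$, so (3) yields

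$$\mathrm E[Y\mid\xi]=\tau^2s\,Z .$$

Jensen's inequality gives the first claim.

For the second, let $J$ count the entries of a column with $|x_a|>t$. It is binomial, with mean $s$ and variance at most $s$. Therefore

$$\tau\ge\frac ts\,\mathrm E\min(J,s)=\frac ts\Big(s-\tfrac12\mathrm E|J-s|\Big)\ge\frac ts\Big(s-\tfrac12\sqrt s\Big)\ge\frac t2 .\qquad\square$$

Let $E_a$ denote averaging over $(b_a,g_a)$ with all other variables fixed, and put

$$Q_af=f-E_af,\qquad D_af=E_a(x_af).$$

The maps $E_a$ and $Q_a$ are commuting orthogonal projections for $\langle\cdot,\cdot\rangle$. They also commute with multiplication by $x_{a'}$ whenever $a'\ne a$.

**Lemma 4.2.** *If $f$ is a scalar- or vector-valued polynomial of total degree at most $k$ in the $x_a$, then*

$$\sum_a\|D_af\|^2\le pk\|f\|^2\qquad\text{and}\qquad\sum_a\|x_aQ_af\|^2\le6k\|f\|^2 .$$

*Proof.* By summing over coordinates, we may assume that $f$ is scalar. Let $h_0=1,h_1,\dots$ be the orthonormal Hermite polynomials. Let $\chi_0=1$ and $\chi_1(b)=(b-p)/\sqrt{p(1-p)}$, omitting $\chi_1$ if $p=1$. The products

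$$\psi=\prod_a\chi_{c_a}(b_a)\,h_{\ell_a}(g_a)$$

are orthonormal. Call $a$ *active* in $\psi$ if $(c_a,\ell_a)\ne(0,0)$.

Every monomial of $f$ involves at most $k$ positions and has degree at most $k$ in the Gaussians. So $f=\sum_\psi\hat f_\psi\psi$, where each $\psi$ that occurs has at most $k$ active positions and $\sum_a\ell_a\le k$. The projection $Q_a$ keeps exactly the terms in which $a$ is active, so $\sum_a\|Q_af\|^2\le k\|f\|^2$. Since $\mathrm Ex_a=0$, we have $D_af=E_a(x_aQ_af)$, and Cauchy–Schwarz gives $\|D_af\|^2\le p\|Q_af\|^2$. This proves the first bound.

The recurrence $gh_\ell=\sqrt{\ell+1}\,h_{\ell+1}+\sqrt\ell\,h_{\ell-1}$ writes multiplication by $g_a$ as a sum of two maps, each sending distinct $\psi$ to orthogonal functions. Hence

$$\|x_aQ_af\|^2\le\|g_aQ_af\|^2\le\sum_{\psi:\ a\text{ active}}\big(2(\ell_a+1)+2\ell_a\big)\hat f_\psi^2 .$$

After summing over $a$, each $\hat f_\psi^2$ has weight at most $4k+2k$. $\square$

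The next lemma is the central estimate.

**Lemma 4.3.** *Let $k\ge2$ be even, put $N=dk$, and suppose that $N\le m$. Then*

$$\mathrm E\|Y\|_{\rm op}^k\le dK^k,\qquad\text{where } K=7p\sqrt{Nm}+12k .$$

*Proof.* Let $\mathcal P$ be the finite-dimensional space of $\mathbb R^d$-valued polynomials of degree at most $k$ in the $x_a$. We first show that $|\langle f,Yf\rangle|\le K$ for every $f\in\mathcal P$ with $\|f\|=1$.

Write $f_i=u_i^Tf$, and split $x_{ri}f_i$ into the two orthogonal parts

$$\alpha_{ri}=E_{ri}(x_{ri}f_i)=u_i^TD_{ri}f,\qquad\beta_{ri}=Q_{ri}(x_{ri}f_i).$$

Let $\alpha$ and $\beta$ be the random vectors in $\mathbb R^m$ with coordinates $\alpha_r=\sum_i\alpha_{ri}$ and $\beta_r=\sum_i\beta_{ri}$. We have $\langle f,Yf\rangle=\sum_r\sum_{i\ne j}\langle x_{ri}f_i,x_{rj}f_j\rangle$ and $\langle\alpha_{ri},\beta_{ri}\rangle=0$, so

$$\langle f,Yf\rangle=\underbrace{\sum_r\sum_{i\ne j}\langle\alpha_{ri},\alpha_{rj}\rangle}_{S_\alpha}+\underbrace{\sum_r\sum_{i\ne j}\langle\beta_{ri},\beta_{rj}\rangle}_{S_\beta}+2\langle\alpha,\beta\rangle .$$

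*The first term.* By Cauchy–Schwarz, (2) and lemma 4.2,

$$\max\big(|S_\alpha|,\|\alpha\|^2\big)\le\sum_r\Big(\sum_i|u_i|\,\|D_{ri}f\|\Big)^2\le d\sum_{r,i}\|D_{ri}f\|^2\le pN. \tag{4}$$

*The second term.* For $i\ne j$ we can exchange the two projections, and then the two multipliers:

$$\langle\beta_{ri},\beta_{rj}\rangle=\langle Q_{rj}(x_{ri}f_i),\,Q_{ri}(x_{rj}f_j)\rangle=\langle x_{rj}Q_{rj}f_i,\;x_{ri}Q_{ri}f_j\rangle .$$

Now Cauchy–Schwarz, the last identity in (2), and lemma 4.2 give

$$|S_\beta|\le\sum_{r,i,j}\|x_{ri}Q_{ri}f_j\|^2=\sum_{r,i}\|x_{ri}Q_{ri}f\|^2\le6k. \tag{5}$$

*The third term.* We have already bounded $\|\alpha\|$. For $\beta$, use $\|\beta_{ri}\|\le\|x_{ri}f_i\|$ and $f_i=E_{ri}f_i+Q_{ri}f_i$ to get

$$\|\beta\|^2=S_\beta+\sum_{r,i}\|\beta_{ri}\|^2\le S_\beta+\sum_{r,i}\Big(2p\|f_i\|^2+2\|x_{ri}Q_{ri}f_i\|^2\Big)\le2pm+18k,$$

where the last step uses (2) and (5).

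We add the three terms, using $2\sqrt{18pNk}\le3pN+6k$ and $N\le m$:

$$|\langle f,Yf\rangle|\le pN+6k+2\sqrt{pN(2pm+18k)}\le4pN+3p\sqrt{Nm}+12k\le K .$$

To pass to moments, let $T:\mathcal P\to\mathcal P$ be multiplication by $Y$ followed by orthogonal projection onto $\mathcal P$. It is self-adjoint because $Y$ is symmetric, so its norm is at most $K$. Regard the standard basis vectors $v_1,\dots,v_d$ of $\mathbb R^d$ as constant polynomials. For $j\le k/2$ the polynomial $Y^jv_l$ lies in $\mathcal P$, so $Y^{k/2}v_l=T^{k/2}v_l$. Therefore

$$\mathrm E\|Y\|_{\rm op}^k\le\mathrm E\operatorname{tr}Y^k=\sum_{l=1}^d\|T^{k/2}v_l\|^2\le dK^k .\qquad\square$$

It remains to choose $k$ and $p$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $B>2$ and $0<\epsilon,\delta<1/2$, and let $\Pi$ be a sparse embedding matrix with*

$$m\ge\frac{CBd\log(d/\delta)}{\epsilon^2},\qquad\frac{C\log_B(d/\delta)}{\epsilon}\le s\le m .$$

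*Then for every fixed $n\times d$ matrix $U$ with orthonormal columns, $\|(\Pi U)^T(\Pi U)-I\|_{\rm op}\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Take $C=10^6$. Let $k$ be the least even integer with $k\ge\log(d/\delta)$. Since $\log(d/\delta)>\log2$, we have $k\le3\log(d/\delta)$. With $N=dk$, the hypotheses give

$$k\le N\le m,\qquad\frac{BN}m\le\frac{3\epsilon^2}C,\qquad\frac k{s\log B}\le\frac{3\epsilon}C. \tag{6}$$

For any choice of $p$, lemmas 4.1 and 4.3 show that $\mathrm E\|Z\|_{\rm op}^k\le d\Lambda^k$, where $\Lambda=K/(\tau^2s)$.

Put $t=\sqrt{(\log B)/2}$ and $\theta=P[|g_a|>t]$. From $(t+y)^2/2\le t^2+y^2$ we get

$$\theta=\sqrt{\frac2\pi}\int_0^\infty e^{-(t+y)^2/2}\,dy\ge\frac{e^{-t^2}}{\sqrt2}=\frac1{\sqrt{2B}} .$$

If $s\le\theta m$, choose $p=s/(\theta m)$. Then $P[|x_a|>t]=s/m$, so $\tau^2\ge(\log B)/8$ by lemma 4.1, and

$$\Lambda\le\frac8{\log B}\left(7\sqrt{\frac{2BN}m}+\frac{12k}s\right).$$

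If $s>\theta m$, choose $p=1$. Then $\tau^2\ge(\mathrm E|g_a|)^2>1/2$ and $K\le19\sqrt{Nm}$, so $\Lambda\le38\sqrt{2BN/m}$.

In both cases, (6) gives

$$\Lambda\le120\left(\sqrt{\frac{BN}m}+\frac k{s\log B}\right)\le\frac\epsilon e .$$

By Markov's inequality, $P[\|Z\|_{\rm op}>\epsilon]\le de^{-k}\le\delta$. $\square$

The smallest integers meeting the two lower bounds satisfy $s\le m$, so this proves (1).

The same proof handles the block distribution. There $s$ divides $m$, the rows form $s$ equal blocks, and each column has one uniformly placed sign in each block, all independently. In lemma 4.1, select the largest entry of each block, and let $\tau$ be its expected magnitude. We again have $\mathrm E[x_a\mid\xi]=\tau\xi_a$ and $\tau\ge\mathrm E|x_a|$. If $P[|x_a|>t]=s/m$, then $\tau\ge t\big(1-(1-s/m)^{m/s}\big)\ge t/2$. Nothing else changes.

## References

[BKNPW26] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

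[CDD25] S. Chenakkod, M. Dereziński, and X. Dong. Optimal oblivious subspace embeddings with near-optimal sparsity. In *ICALP*, 2025. arXiv:2411.08773.

[Coh16] M. B. Cohen. *Nearly Tight Oblivious Subspace Embeddings by Trace Inequalities*. Master's thesis, MIT, 2016.

[CW13] K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, pages 81–90, 2013.

[ES81] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9(3):586–596, 1981.

[Hei26] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[KN12] D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. In *SODA*, pages 1195–1206, 2012.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

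[MM13] X. Meng and M. W. Mahoney. Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression. In *STOC*, pages 91–100, 2013.

[NN13] J. Nelson and H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, pages 117–126, 2013.

[NN14] J. Nelson and H. L. Nguyen. Lower bounds for oblivious subspace embeddings. In *ICALP*, pages 883–894, 2014.

[Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *FOCS*, pages 143–152, 2006.

[Tro26] J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

## A Removing the logarithm from the row count

The product $dk$ entered the proof only through (4). Here we replace it by $d+k$. The inequality is the analogue, for our entries, of [Hei26, Lemma 4.1]. We prove it by commuting operators past their adjoints, as [BKNPW26] does for Gaussian series.

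**Lemma A.1.** *In the notation of the proof of lemma 4.3,*

$$\max\big(|S_\alpha|,\|\alpha\|^2\big)\le p(d+k).$$

*Proof.* We have $S_\alpha=\|\alpha\|^2-\sum_{r,i}\|\alpha_{ri}\|^2$, and the subtracted sum is at most $pk$ by (2) and lemma 4.2. So it suffices to bound $\|\alpha\|^2$.

The adjoint of $D_a$ is given by $D_a^*h=x_aE_ah$. It satisfies $\|D_a^*h\|^2\le p\|h\|^2$, and it commutes with $D_{a'}$ for $a'\ne a$. Put $w=\sum_{r,i}u_iD_{ri}^*\alpha_r$. Then $\|\alpha\|^2=\langle f,w\rangle\le\|w\|$, and

$$\|w\|^2=\sum_{(r,i),(r',j)}u_i^Tu_j\,\langle D_{ri}^*\alpha_r,D_{r'j}^*\alpha_{r'}\rangle .$$

The terms with $(r,i)=(r',j)$ total at most $pd\|\alpha\|^2$. By commutation, every other term equals $u_i^Tu_j\langle D_{r'j}\alpha_r,D_{ri}\alpha_{r'}\rangle$. This last expression is nonnegative when $(r,i)=(r',j)$, so including those indices can only increase its sum. Setting $z_{rr'}=\sum_ju_jD_{r'j}\alpha_r$, we obtain

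$$\|w\|^2-pd\|\alpha\|^2\le\sum_{r,r'}\langle z_{rr'},z_{r'r}\rangle\le\sum_{r,r'}\|z_{rr'}\|^2\le\sum_{r,r',j}\|D_{r'j}\alpha_r\|^2\le pk\|\alpha\|^2 .$$

The second inequality is Cauchy–Schwarz, and the third uses $\|U^T\|_{\rm op}=1$. The fourth is lemma 4.2, which applies because each $\alpha_r$ is a polynomial of degree at most $k$ in the $x_a$. Thus $\|\alpha\|^4\le\|w\|^2\le p(d+k)\|\alpha\|^2$. $\square$

**Theorem A.1.** *Theorem 4.1 remains true, for sparse embedding matrices and for the block distribution, when its lower bound on $m$ is replaced by*

$$m\ge\frac{CB\,(d+\log(1/\delta))}{\epsilon^2}.$$

*Proof.* With lemma A.1 in place of (4), lemma 4.3 holds for $N=d+k$. Choose $k$ as before. Since $3\log d\le2d$,

$$N\le d+3\log(d/\delta)\le3\big(d+\log(1/\delta)\big).$$

So (6) still holds, and the rest of the proof of theorem 4.1 applies unchanged. $\square$
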